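# A Short Proof of the Information Gain Bound for Koopman-Equivariant Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal information gain is a standard measure of how much data a Gaussian process (GP) model needs. For Koopman-equivariant GPs, Bevanda et al. (2025) bound it by a fractional power of the information gain of the base kernel. We prove this theorem by counting dimensions. Its compactness assumption leaves every mode of the covariance with finite rank, so the information gain is $\mathcal O(\log N)$ and the bound follows for every exponent. As this shows the assumption to be very restrictive, we also prove the rates of the original argument for an arbitrary compact normal operator, under the regularity which that argument uses. This second proof consists of Hadamard's inequality and a change of variables.

## 1 INTRODUCTION

Building the structure of a dynamical system into a prior should make the system cheaper to learn. Bevanda et al. (2025) do so by averaging a base kernel along past trajectories. Their Theorem 4.2 quantifies the benefit: up to logarithms, the information gain falls from $\gamma$ to $\gamma^{1/\theta}$, where $\theta\ge1$ depends on the spectrum of a compact operator. Their proof passes eigenvalue decay to the new kernel through a singular value inequality, and then invokes a general theorem that converts decay into information gain. We show that both steps can be avoided (Table 1).

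*Table 1: Ingredients used (✓) by each proof.*

| Proof | Optimized kernel truncation | Singular values of a product | Bounded eigenfunctions of the new kernel |
|---|:-:|:-:|:-:|
| Bevanda et al. (2025) | ✓ | ✓ | ✓ |
| **Theorem 3.2** (their theorem) | ✗ | ✗ | ✗ |
| **Theorem 3.4** (arbitrary operator) | ✗ | ✗ | ✓ |

**Information gain.** Finite-rank kernels have logarithmic information gain (Srinivas et al., 2010). For infinite rank, Vakili et al. (2021) split the kernel into a low-rank part and a tail, and then optimize the split. This is the theorem on which the original proof relies. Janz et al. (2026) obtain sharper rates by applying such a split to the effective dimension and integrating over noise levels.

**Compactness in Koopman theory.** Compactness of Koopman operators is known to be a severe requirement for deterministic dynamics (Bevanda et al., 2023; Colbrook et al., 2026). Our first proof exploits a similar rigidity for operators assembled from trajectory averages.

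In this work, we give two self-contained proofs. The first establishes the theorem as stated, with the actual information gain of the base kernel on the right-hand side. The second discards the dynamical structure and recovers the explicit rates derived in the original proof.

**Organization.** Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limitations. The proofs are in Appendix B.

*Notation.* Throughout, $N\ge2$. Constants hidden by $\lesssim,\gtrsim,\asymp$ do not depend on $N$ or on the eigenvalue index, and $\tilde{\mathcal O}$ also hides powers of $\log N$.

## 2 PROBLEM SETTING

### 2.1 Kernels and Information Gain

Let $\mathbb X\subset\mathbb R^n$ be compact, let $P$ be a probability measure with support $\mathbb X$, and write $L^2=L^2(P;\mathbb C)$. Continuous functions that agree in $L^2$ then agree everywhere. A *Mercer kernel* is a continuous positive semidefinite kernel on $\mathbb X$. By Mercer's theorem, the base kernel $k_x\ne0$ has a uniformly convergent expansion

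$$k_x(x,x')=\sum_l\mu_l\,\varphi_l(x)\overline{\varphi_l(x')}.$$

Here $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of its integral operator $\mathcal T$, and the $\varphi_l$ are continuous orthonormal eigenfunctions.

For noise variance $\sigma^2>0$, the maximal information gain of a kernel $k$ is

$$\gamma_N(k)=\sup\ \tfrac12\log\det(I+\sigma^{-2}K_N).$$

The supremum is over the Gram matrices $K_N$ of $N$ inputs, with repetitions allowed.

### 2.2 System Class & Covariances

Let $F_t$ be a continuous flow and $\rho$ a probability measure on a past interval $[\tau_s,0]$, with $\tau_s<0$. A function $\phi$ is *$\lambda$-equivariant* if $\phi\circ F_t=e^{\lambda t}\phi$ for $t$ in this interval. Given distinct $\lambda_1,\lambda_2,\ldots\in\mathbb C$, the model produces equivariant features by the symmetrizations

$$[\mathcal E_jg](x)=\int e^{-\lambda_jt}g(F_tx)\,\rho(dt).$$

As in Bevanda et al. (2025), these are taken to be well-defined self-adjoint operators on $L^2$. The formula shows that $\mathcal E_j$ preserves $C(\mathbb X)$ and that

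$$\|\mathcal E_jg\|_\infty\le c_j\|g\|_\infty,\qquad c_j=\int e^{-t\operatorname{Re}\lambda_j}\rho(dt).\tag{1}$$

One may instead average only at initial conditions and extend equivariantly along trajectories (Bevanda et al., 2023). This changes the value of $c_j$, which matters only for Corollary 3.3.

The Koopman-equivariant covariance with $D$ modes, on a forecast horizon $[0,T]$, is

$$k^{\mathsf{KE}}_y\big((t,x),(t',x')\big)=\sum_{j=1}^De^{\lambda_jt}\,\overline{e^{\lambda_jt'}}\sum_l\mu_l\,[\mathcal E_j\varphi_l](x)\,\overline{[\mathcal E_j\varphi_l](x')}.\tag{2}$$

The inner sum is the symmetrized kernel $\mathcal E_jk_x\mathcal E_j^*$, written in the Mercer basis.

### 2.3 Problem Statement

We seek elementary proofs of two assertions.

**(C) Comparison.** The bound $\gamma_N(k^{\mathsf{KE}}_y)\in\tilde{\mathcal O}(\gamma_N(k_x)^{1/\theta})$ holds under the assumptions of Bevanda et al. (2025).

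**(R) Rates.** The explicit rates in their proof hold for regular kernels with integral operator $A\mathcal TA^*$, whatever the origin of the compact normal operator $A$.

## 3 ANALYSIS OF SAMPLE COMPLEXITY

### 3.1 Rank as a Proxy to Information Gain

The original assumptions are the following.

- **(HR)** The kernel $k_x$ is Mercer, $|k_x|\le\bar k$, and $\|\varphi_l\|_\infty\le r$ for all $l$.
- **(WS)** The initial conditions, moved through the past interval, sweep out a non-recurrent domain.
- **(OR)** The operator with spectral representation $A_1=\sum_{j\ge1}e^{\lambda_j}\mathcal E_j$ is compact and normal.

Write $\alpha_j$ for the eigenvalues of $A_1$, listed with multiplicity by decreasing modulus. There are two decay regimes.

- **(Poly)** $|\alpha_j|\lesssim j^{-p}$ and $\mu_j\lesssim j^{-a}$, with $a>1$.
- **(Exp)** $|\alpha_j|\lesssim e^{-j^p}$ and $\mu_j\lesssim e^{-j^b}$, with $b>0$.

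**Remark 3.1 (Meaning of the series).** Bevanda et al. (2025, Appendix C) introduce the series in (OR) as a spectral representation. Accordingly, we understand (OR) to include that its terms are spectral projections:

$$\mathcal E_i\mathcal E_j=\delta_{ij}\mathcal E_j.\tag{3}$$

The same identity is forced by the equivariance of the features. If $\phi=\mathcal E_jg$ is $\lambda_j$-equivariant, then $\mathcal E_i\phi=c\phi$ with $c=\int e^{(\lambda_j-\lambda_i)t}\rho(dt)$. For $i=j$ we have $c=1$. For $i\ne j$, the function $c\phi$ is equivariant for two different exponents and so vanishes. If the series is read merely as a convergent sum, the theorem is false (Example C.2).

We can now state (C).

**Theorem 3.2.** *Assume (HR) and (OR). Then $\gamma_N(k^{\mathsf{KE}}_y)\lesssim\log N$, and for every $\theta\ge1$,*

$$\gamma_N(k^{\mathsf{KE}}_y)\lesssim\gamma_N(k_x)^{1/\theta}(\log N)^{1-1/\theta}.\tag{4}$$

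*In particular, $\gamma_N(k^{\mathsf{KE}}_y)\in\tilde{\mathcal O}(\gamma_N(k_x)^{1/\theta})$ with $\theta=\max\{2p,a\}/a$ under (Poly), and with $\theta=\max\{2p,b\}/b$ under (Exp).*

The last sentence is Theorem 4.2 of Bevanda et al. (2025). Their appendix restates it with $\theta=\max\{p,b\}/b$ under (Exp), which (4) covers as well. We do not need (WS).

The theorem holds because $e^{\lambda_j}$ is never zero. Each mode of (2) therefore lies in an eigenspace of a compact operator for a nonzero eigenvalue, and such a space is finite-dimensional.

The original proof works with the kernel $k^A$ whose integral operator is $A_1\mathcal TA_1^*$, and this kernel involves all the modes. It needs no further assumption.

**Corollary 3.3.** *Under (HR) and (OR), only finitely many $\mathcal E_j$ are nonzero. Theorem 3.2 therefore also holds for $D=\infty$ and for $k^A$.*

### 3.2 Arbitrary Compact Normal Operators

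Next we turn to (R). We drop the series, including (3), so the operator may have infinite rank. The original proof applies Corollary 1 of Vakili et al. (2021) to the transformed kernel. That corollary requires (HR) of the kernel to which it is applied, and we make this requirement explicit.

**Theorem 3.4.** *Let $A$ be any compact normal operator on $L^2$, with eigenvalues $\alpha_j$. Let $k$ be a kernel that satisfies (HR) and has integral operator $A\mathcal TA^*$. With $C=r^2\sigma^{-2}\max\{\|A\|^2,\mu_1\}$,*

$$2\gamma_N(k)\le\min\Big\{\sum_j\log(1+CN\mu_j),\ \sum_j\log(1+CN|\alpha_j|^2)\Big\}.\tag{5}$$

*Hence $\gamma_N(k)\lesssim N^{1/\max\{2p,a\}}$ under (Poly), and $\gamma_N(k)\lesssim(\log N)^{1+1/\max\{p,b\}}$ under (Exp).*

The two sums come from Hadamard's inequality, applied to the columns and to the rows of $A\mathcal T^{1/2}$. Table 2 compares the rates.

*Table 2: Upper bounds on the information gain.*

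| | (Poly), $q=\max\{2p,a\}$ | (Exp), $q=\max\{p,b\}$ |
|---|:-:|:-:|
| Original proof | $N^{1/q}(\log N)^{1-1/q}$ | $(\log N)^{1+1/q}$ |
| Theorem 3.4 | $N^{1/q}$ | $(\log N)^{1+1/q}$ |
| Theorem 3.2 | $\log N$ | $\log N$ |

The original proof passes from these rates to (C) by letting $\gamma_N(k_x)$ stand for its upper bound. Theorem 3.4 gives (C) in the same sense, since $N^{1/q}=(N^{1/a})^{1/\theta}$. It also gives (C) with the actual $\gamma_N(k_x)$ in two cases: under (Exp), where $\tilde{\mathcal O}$ absorbs the whole rate, and under (Poly) when $\mu_j\asymp j^{-a}$ (Lemma C.1). For an arbitrary operator, neither this last proviso nor the regularity of $k$ can simply be omitted (Examples C.3 and C.4).

## 4 CONCLUSION

The information gain theorem for Koopman-equivariant GPs follows from a bound on the rank and trace of the Gram matrix. Its version for general operators follows from Hadamard's inequality.

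The first proof also exposes a limitation of the theorem: (OR) admits only finite-rank models. The logarithmic rate is therefore no guarantee for implementations whose trajectory averages are not spectral projections of a compact operator. Theorem 3.4 allows infinite rank, but its eigenfunction bound must be checked for the kernel at hand.

---

# Supplementary Materials

Appendix A attributes the ingredients, and Appendix B contains the proofs. Appendix C examines the hypotheses and is not used in Appendix B.

## A EXPANDED RELATED WORK

**Determinant bounds.** The logarithmic bound for finite-rank kernels, and the use of Hadamard's inequality in this context, go back at least to Srinivas et al. (2010). Seeger et al. (2008) bound the expected log-determinant of a random design by a sum of the kind appearing in (5). The lower bound $\gamma_N\gtrsim\log N$ is standard; see, for example, Flynn (2025). Lemma B.1 and its proof by concavity are classical, in the form due to Schur. The determinant average in Lemma C.1 is Andréief's identity.

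**Sharp rates.** The logarithm saved in Theorem 3.4 can also be saved by substituting Corollary 3 of Janz et al. (2026) into the original proof, so we claim no novelty for it. That route keeps the truncation and the singular value inequality, and adds an integration over noise levels.

**This work.** The model, the theorem and the idea of studying $A_1\mathcal TA_1^*$ are due to Bevanda et al. (2025). Our contributions are the reduction of their theorem to finite rank, and the observation that Hadamard's inequality replaces both steps of their argument.

## B PROOFS OF THEORETICAL RESULTS

Besides Mercer's theorem, we use three textbook facts.

1. A compact operator has no infinite orthonormal family of eigenvectors whose eigenvalues are bounded away from zero.
2. A compact normal operator $A$ has an orthonormal eigenbasis, and $Ae=\alpha e$ implies $A^*e=\bar\alpha e$.
3. For compact $B$, the operators $B^*B$ and $BB^*$ have the same nonzero eigenvalues, with multiplicity.

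Section B.1 needs only the first.

### B.1 Comparison with the Base Kernel

**Theorem 3.2 (restated).** *Under (HR) and (OR), $\gamma_N(k^{\mathsf{KE}}_y)\lesssim\log N\lesssim\gamma_N(k_x)^{1/\theta}(\log N)^{1-1/\theta}$ for all $\theta\ge1$.*

*Proof.* By (OR), $A_1\mathcal E_j=e^{\lambda_j}\mathcal E_j$. Since $A_1$ is compact and $e^{\lambda_j}\ne0$, the space $\mathcal E_jC(\mathbb X)$ has finite dimension $m_j$. Put $R=m_1+\dots+m_D$.

By (2), the Gram matrix of any inputs $(t_i,x_i)_{i\le N}$ is

$$K_N=\sum_{j\le D}\sum_l\mu_l\,v_{jl}v_{jl}^*,\qquad v_{jl}=\big(e^{\lambda_jt_i}[\mathcal E_j\varphi_l](x_i)\big)_{i\le N}.$$

For fixed $j$, the vectors $v_{jl}$ span a space of dimension at most $m_j$. Thus $\operatorname{rank}K_N\le R$.

By (1) and (HR), the entries of $v_{jl}$ have modulus at most $e^{|\lambda_j|T}c_jr$. Also $\sum_l\mu_l=\int k_x(x,x)\,dP\le\bar k$. Thus $\operatorname{tr}K_N\le\kappa N$, with $\kappa$ independent of $N$ and of the inputs.

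So $K_N$ has at most $R$ nonzero eigenvalues, each at most $\kappa N$, and

$$\gamma_N(k^{\mathsf{KE}}_y)\le\tfrac R2\log(1+\sigma^{-2}\kappa N)\lesssim\log N.$$

Finally, choose $x$ with $k_x(x,x)>0$ and repeat it $N$ times. This gives

$$\gamma_N(k_x)\ge\tfrac12\log\big(1+\sigma^{-2}Nk_x(x,x)\big)\gtrsim\log N.$$

Writing $\log N=(\log N)^{1/\theta}(\log N)^{1-1/\theta}$ completes the proof. ∎

*Proof of Corollary 3.3.* Suppose $\mathcal E_j\ne0$. As $C(\mathbb X)$ is dense in $L^2$, some continuous $g$ has $\phi=\mathcal E_jg\ne0$. Then $\mathcal E_j\phi=\phi$, so (1) gives $c_j\ge1$.

The measure $\rho$ is not concentrated at $0$, since otherwise $\mathcal E_1\mathcal E_2=I$, contrary to (3). Hence $\operatorname{Re}\lambda_j<0$ would imply $c_j<1$, and we conclude that $|e^{\lambda_j}|\ge1$. The ranges of the $\mathcal E_j$ are mutually orthogonal, so compactness permits only finitely many such $j$. This settles $D=\infty$.

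The Gram matrix of $k^A$ is now $\sum_l\mu_lw_lw_l^*$, where $w_l=\sum_jv_{jl}$ is a finite sum taken with all $t_i=1$. The rank and trace bounds follow as above. ∎

### B.2 Rates for Arbitrary Operators

**Technical Lemma.** For a compact operator $B$ between separable Hilbert spaces, with nonzero singular values $s_i$, define

$$L(B)=\sum_i\log(1+s_i^2)=L(B^*).$$

**Lemma B.1 (Hadamard's inequality).** *For every orthonormal basis $(e_j)$ of the domain of $B$,*

$$L(B)\le\sum_j\log(1+\|Be_j\|^2).$$

*Proof.* Let $u_i$ be orthonormal eigenvectors of $B^*B$ for the eigenvalues $s_i^2$, and put $w_{ij}=|\langle e_j,u_i\rangle|^2$. Then $\|Be_j\|^2=\sum_iw_{ij}s_i^2$, with $\sum_iw_{ij}\le1$ and $\sum_jw_{ij}=1$. Since $\log(1+\cdot)$ is concave and vanishes at $0$,

$$\log(1+\|Be_j\|^2)\ge\sum_iw_{ij}\log(1+s_i^2).$$

Sum over $j$. ∎

*Proof of Theorem 3.4.* Let $(\nu_j,\psi_j)$ be the Mercer eigenpairs of $k$. Put $c=r^2N/\sigma^2$ and $B=\sqrt c\,A\mathcal T^{1/2}$, so that $BB^*$ has eigenvalues $c\nu_j$.

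Given inputs $x_1,\dots,x_N$, let $\Phi:\ell^2\to\mathbb C^N$ have columns $\sigma^{-1}\sqrt{\nu_j}\,(\psi_j(x_i))_{i\le N}$. Then $\Phi\Phi^*=\sigma^{-2}K_N$, and the $j$-th column has squared norm at most $c\nu_j$. Lemma B.1 gives

$$\log\det(I+\sigma^{-2}K_N)=L(\Phi)\le\sum_j\log(1+c\nu_j)=L(B)=L(B^*).\tag{6}$$

Apply the lemma to $B$ in the basis $(\varphi_j)$, completed by a basis of $\ker\mathcal T$, on which $B$ vanishes. Apply it also to $B^*$ in an eigenbasis $(e_j)$ of $A$. Since

$$\|B\varphi_j\|^2\le c\,\|A\|^2\mu_j,\qquad\|B^*e_j\|^2\le c\,\mu_1|\alpha_j|^2,$$

we obtain (5).

For the rates, we bound the sum with the faster decay by an integral. Let $M\ge e$ be a sufficiently large constant multiple of $N$.

**(Poly)** With $q=\max\{2p,a\}>1$ and the substitution $u=M^{1/q}v$,

$$2\gamma_N(k)\le\int_0^\infty\log(1+Mu^{-q})\,du=M^{1/q}\int_0^\infty\log(1+v^{-q})\,dv.$$

**(Exp)** With $q=\max\{p,b\}>0$, $\ell=\log M\ge1$ and the substitution $u=\ell^{1/q}v$, the inequality $1+w^\ell\le(1+w)^\ell$ for $w\ge0$ gives

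$$2\gamma_N(k)\le\int_0^\infty\log(1+Me^{-u^q})\,du\le\ell^{1+1/q}\int_0^\infty\log(1+e^{1-v^q})\,dv.$$

In both cases the last integral is finite and depends only on $q$. ∎

## C ROLE OF THE HYPOTHESES

**Lemma C.1.** *If a Mercer kernel $k_x$ has $\mu_j\gtrsim j^{-a}$, then $\gamma_N(k_x)\gtrsim N^{1/a}$.*

*Proof.* Let $m\le N$, and draw $x_1,\dots,x_m$ independently from $P$. Put $U=(\varphi_j(x_i))_{i,j\le m}$. Expanding the determinant and using orthonormality gives $\mathbb E|\det U|^2=m!$. Since $K_m\succeq\mu_mUU^*$, some choice of points satisfies

$$\det K_m\ge m!\,\mu_m^m\ge(m\mu_m/e)^m.$$

Repeat each point $\lfloor N/m\rfloor\ge N/(2m)$ times. Additional inputs cannot decrease the information gain, so

$$2\gamma_N(k_x)\ge\log\det\big(I+\sigma^{-2}\lfloor N/m\rfloor K_m\big)\ge m\log\frac{N\mu_m}{2e\sigma^2}.$$

For large $N$, take $m=\lfloor\delta N^{1/a}\rfloor$, with a constant $\delta>0$ small enough that the last logarithm is at least $1$. ∎

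Together with (6) and the (Poly) integral, this shows that a kernel satisfying (HR) with eigenvalues $\asymp j^{-a}$ has $\gamma_N\asymp N^{1/a}$.

**Example C.2 (A series that is not spectral).** Let $\rho$ be the point mass at $0$, so that every $\mathcal E_j$ is the identity. Choose $e^{\lambda_1}=-1$ and $e^{\lambda_j}=2^{1-j}$ for $j\ge2$. The series sums to $A_1=0$, so every $p$ is admissible. Yet (2) equals $Dk_x$ at $t=t'=0$. If $\mu_j\asymp j^{-a}$, then (C) fails for every $\theta>1$.

**Example C.3 (A decay exponent that is not sharp).** Let $(\varphi_j)$ be the trigonometric basis on the circle, with $\mu_j=j^{-8}$ and $A\varphi_j=j^{-2}\varphi_j$. The hypotheses of Theorem 3.4 hold with $a=p=2$, so $\theta=2$. However, $\gamma_N(k)\asymp N^{1/12}$, whereas $\gamma_N(k_x)^{1/2}\asymp N^{1/16}$.

**Example C.4 (Regularity of the base kernel alone).** Give $\mathbb X=[0,1]\cup[2,3]$ normalized Lebesgue measure. Take $\varphi_j(x)=2\cos(j\pi x)\mathbf 1_{[0,1]}(x)$ and $\mu_j=j^{-2}$, so that $k_x$ satisfies (HR). Let $u_j$ be continuous bumps of height $1$, with disjoint supports in $[2,3]$ and $\|u_j\|_2\le e^{-j}$. The operator

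$$Ag=\sum_j\big(\langle g,\varphi_j\rangle u_j+\langle g,u_j\rangle\varphi_j\big)$$

is compact and self-adjoint, with nonzero eigenvalues $\pm\|u_j\|_2$. Thus (Poly) holds with $a=p=2$.

The kernel of $A\mathcal TA^*$ is the continuous function $k(x,x')=\sum_jj^{-2}u_j(x)u_j(x')$. Sampling the peak of each of $u_1,\dots,u_m$ exactly $m^2$ times gives $\gamma_{m^3}(k)\ge\frac m2\log(1+\sigma^{-2})$. Hence $\gamma_N(k)\gtrsim N^{1/3}$, which exceeds the rate $N^{1/4}$ that Theorem 3.4 would give if $k$ satisfied (HR).

## References

Bevanda, P., Beier, M., Capone, A., Sosnowski, S., Hirche, S., and Lederer, A. (2025). Koopman-equivariant Gaussian processes. *AISTATS*, PMLR 258:3151–3159. Numbering follows arXiv:2502.06645.

Bevanda, P., Beier, M., Lederer, A., Sosnowski, S., Hüllermeier, E., and Hirche, S. (2023). Koopman kernel regression. *NeurIPS*. arXiv:2305.16215.

Colbrook, M., Moldenhauer, R., Philipp, F. M., Schaller, M., and Worthmann, K. (2026). Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208.

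Flynn, H. (2025). Relative information gain and Gaussian process regression. arXiv:2510.04277.

Janz, D., Akhavan, A., and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Seeger, M. W., Kakade, S. M., and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54(5).

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*. arXiv:0912.3995.

Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*. arXiv:2009.06966.
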